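# Unbiased Self-Normalized Off-Policy Estimators for Ranking

Claude

*Autonomous unpublished manuscript*

We show that self-normalization need not be biased. We propose a parameter-free estimator for off-policy ranker evaluation whose coefficients at each position are nonnegative and sum to one. If the importance weights lie in an unknown interval $[m,M]$, it is *exactly* unbiased given $n\ge 2M\log_2(2/m)$ records. We also find the exact sample size below which no bounded estimator can be unbiased. For arbitrary weights, our estimator reaches bias $\mathrm O(\varepsilon)$ with $\mathrm O(\sqrt{\log(1/\varepsilon)})$ times as many records as the best self-normalized estimator designed for the problem at hand. This factor is optimal for bounded estimators that see only weights and rewards. Removing the bias costs no asymptotic variance, and a variant attains the optimal variance over all cross-position baselines.

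## 1 INTRODUCTION

Search and recommendation systems routinely assess a new ranker on logs collected by an old one. The usual tool is importance weighting under a click model. It is unbiased, but it can return values outside the range of the rewards, and its error changes when a constant is added to every reward. *Self-normalization* repairs both defects by making the estimate a weighted average [19]. London et al. [15] brought this idea to ranking. They bounded the resulting bias by $\mathrm O(k/n)$, for $k$ positions and $n$ records, and argued that the method gives the best compromise between bias, variance and ease of use.

The known alternatives also compromise. Additive corrections can be unbiased, but their coefficients can be negative [7, 10]. Empirical likelihood is bounded and efficient, but biased [11, 17]. Resampling methods reduce the bias without removing it [4, 6, 18]. This matters because estimates are added up over positions and often over user segments. Such aggregation averages out independent noise, but a systematic bias remains.

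We determine how much of this compromise is necessary. The key fact is that, in off-policy evaluation, the weights are known to have mean one. We use it to build a one-pass, parameter-free, self-normalized estimator, and prove three things.

- **Zero bias at a finite sample size.** When the weights are bounded above and away from zero, the estimator is exactly unbiased beyond a threshold. We find the smallest threshold possible for any bounded estimator (Theorems 1 and 2).
- **Optimal bias for arbitrary weights.** The estimator competes with every self-normalized estimator, including those that know the weight distribution. The overhead in sample size is of order $\sqrt{\log(1/\varepsilon)}$, which is unavoidable. Every bounded method that ignores the scale of the weights, as standard self-normalization and resampling do, has an overhead of order at least $\log(1/\varepsilon)$ (Theorems 3 and 4).
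- **No loss in variance.** The estimator has the asymptotic variance of standard self-normalization. A variant attains the optimal control variate variance while remaining self-normalized and unbiased (Theorems 5 and 6).

## 2 PRELIMINARIES

In each interaction, the environment draws a context $x$, and a *logging policy* $\pi_0$ draws a ranking $A=(a_1,\dots,a_k)$ from a catalogue of at least $\max\{k,3\}$ items. A reward $r_j\in[0,1]$ is observed at each position. We assume the *item-position model* (IPM) [14], in which the mean of $r_j$ given $(x,A)$ depends only on $(x,a_j,j)$. The goal is to estimate the expected total reward of a *target policy* $\pi$, written $R(\pi)=\sum_jR_j$, from $n$ i.i.d. records.

Let $\pi(a\,|\,x,j)$ be the marginal probability of showing item $a$ at position $j$, and let $w_j\triangleq\pi(a_j\,|\,x,j)/\pi_0(a_j\,|\,x,j)$. We write $w_{ij}$ and $r_{ij}$ for the values in record $i$, and $P_j$ for the distribution of $w_j$. We assume common support, so that

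$$\mathbb E[w_j]=1\qquad\text{and}\qquad\mathbb E[w_jr_j]=R_j.\tag{1}$$

The *bias* of an estimator $\hat R$ is $|\mathbb E[\hat R]-R(\pi)|$.

### 2.1 Off-Policy Evaluation

We call an estimator *self-normalized* if it has the form

$$\hat R=\sum_{j=1}^k\sum_{i=1}^np_{ij}r_{ij},\qquad p_{ij}\ge0,\qquad\sum_{i=1}^np_{ij}=1,\tag{2}$$

with coefficients that do not use the rewards. Such an estimator commutes with shifts of the rewards at each position, and it is *bounded*, meaning that $\hat R\in[0,k]$. The SNIPM estimator of [15] takes $p_{ij}=w_{ij}/\sum_lw_{lj}$. SNIPM is also *weight-based*: it is a fixed function of the logged weights and rewards. Finally, it is *scale-invariant*: multiplying all weights by a positive constant leaves it unchanged.

The bias of this ratio is generically of exact order $1/n$ [1, 6]. Hartley and Ross [7] remove it with an additive term, and Jeunen and Gupta [10] obtain unbiased estimates with lower asymptotic variance by cross-fitting a baseline. Neither estimator is bounded. The conflict between unbiasedness and boundedness was studied for multinomial data by Hoeffding [8].

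A second line of work selects one of $n$ proposal draws so that its distribution is close to a target. The selection probabilities are coefficients as in Eq. 2, and the total variation error is the worst-case bias at one position. Block and Polyanskiy [2] analyze rejection sampling with a tuned threshold. The recent *uniform race* of Shin et al. [18] attains the best such guarantee without tuning. Iterated resampling [4] and independent Metropolis–Hastings [6] also improve on the $1/n$ rate, and the latter is minimax when only an upper bound on the weights is assumed [12]. The methods of [4, 6, 18] are built for unnormalized weights and are scale-invariant. We will see that this limits their accuracy.

## 3 UNBIASED SELF-NORMALIZATION FOR THE IPM

Our estimator hands out a unit budget to the records, one at a time. Fix a position and omit $j$. Let $n=2h$, discarding a record if $n$ is odd. A *pass* with rate $\lambda\ge0$ over $h$ records starts with budget $L_0=1$. For $t=1,\dots,h$, it gives the $t^{\text{th}}$ record the share $s_t$, where

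$$\alpha_t\triangleq1-\Big(\frac{n-t}{n-t+1}\Big)^{\lambda},\qquad s_t\triangleq L_{t-1}\min\{1,\alpha_tw_t\},\qquad L_t\triangleq L_{t-1}-s_t.\tag{3}$$

The estimate is computed in three steps.

1. Run a pass with rate $1$ on the first half of the log. Call the shares $s_t$, and let $\mu\triangleq\sum_ts_t$.
2. Run a new pass with rate $\log_2(1/\mu)$ on the second half. Call the shares $s_t'$ and the unspent budget $L'$.
3. Give the unspent budget to the first half, in proportion to its shares:

$$T\triangleq\sum_{t=1}^hs'_t\,r_{h+t}+\frac{L'}{\mu}\sum_{t=1}^hs_t\,r_t.\tag{4}$$

If $\mu=0$, let $T$ be the plain average of the rewards. Our estimator, *SNIPM-U*, is the sum $\hat R_{\rm U}\triangleq\sum_jT_j$ of these estimates over positions. It is self-normalized and weight-based, has nothing to tune, and takes $\mathrm O(nk)$ time and $\mathrm O(k)$ memory.

Each pass is rejection sampling with its coin flips averaged out (cf. [5]). The new ingredient is the rate of the second pass. If the minimum in Eq. 3 never binds, this rate makes the conditional mean of $L'$ equal to $\mu$, which cancels the random denominator in Eq. 4. Lahiri [13] achieved a similar cancellation by drawing a survey sample with probability proportional to its denominator. Here the data collection is left unchanged.

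### 3.1 Bias Analysis

All proofs are in Appendix A.

**Theorem 1.** *Let $0<m\le1\le M$.*

*(a) If all weights lie in $[m,M]$ and $n\ge2M\log_2(2/m)$, then $\mathbb E[\hat R_{\rm U}]=R(\pi)$. This remains true if the logging policy is chosen adaptively from earlier records.*

*(b) If all weights lie in $\{0\}\cup[m,M]$ and $n\ge2M\log_2(n/m)$, then the bias is at most $\sum_j\Pr\{w_j=0\}^{n/2}$.*

*(c) If $\nu_j\triangleq\mathbb E[w_j^2]<\infty$ for all $j$, then the bias is at most*

$$\sum_{j=1}^k\Big(3\,\mathbb E(w_j-n/4)_++e^{-n/(23\nu_j)}\Big).$$

Part (b) covers deterministic target policies, for which one can take $m=1$. Under the finite variance assumption of [15], each term in part (c) is $\mathrm o(1/n)$. It is $\mathrm o(n^{1-p})$ if $\mathbb E[w_j^p]<\infty$ for some $p\ge2$.

Some condition on $n$ is necessary, and we can identify it exactly.

**Theorem 2.** *Let $0\le m<1<M$ and $u\triangleq(M-1)/(M-m)$. Over all problems with weights in $[m,M]$, the smallest worst-case bias of a self-normalized estimator is exactly $k(u^n-mu)_+$. Moreover, there is one pair of policies on which every bounded estimator has worst-case bias at least half this value. Hence, for $m>0$, a bounded estimator that is unbiased on all such problems exists if and only if*

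$$n\ \ge\ n^\star\triangleq1+\frac{\ln(1/m)}{\ln(1/u)}.$$

Since $\ln(1/u)\le(1-m)/(M-1)$, we have $n^\star\ge(M-1)\max\{1,\ln(1/m)\}$. For $M\ge2$, the threshold in Theorem 1(a) is therefore at most $10n^\star$, although SNIPM-U knows neither $m$ nor $M$.

We now drop all assumptions on the weights and compare against the best estimator for each problem. Define

$$b_N(P)\triangleq\sup_{\varphi}\Big\{\big(\mathbb E_P[\varphi(w)]\big)^N-\mathbb E_P[w\varphi(w)]\Big\},\qquad B_N\triangleq\sum_{j=1}^kb_N(P_j),\tag{5}$$

where $\varphi$ ranges over measurable functions into $[0,1]$.

Every self-normalized estimator on $N$ records has worst-case bias at least $B_N$, even if it knows both policies and the context distribution. To see this, let $r_j$ be Bernoulli with mean $\varphi_j(w_j)$. Then $R_j=\mathbb E[w_j\varphi_j(w_j)]$, while the estimate at position $j$ equals one whenever all $N$ rewards do. In particular, $B_n\ge\sum_j\Pr\{w_j=0\}^n$, so the exponent in Theorem 1(b) is optimal up to a factor of two.

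For finitely supported weights, $B_N$ is attained by an estimator that knows each $P_j$. This is a known consequence of max-flow min-cut (cf. [3, 9]), which we recall in Appendix A.4.

**Theorem 3.** *For every problem and every integer $1\le N\le n/28$,*

$$\big|\mathbb E[\hat R_{\rm U}]-R(\pi)\big|\ \le\ 5B_N+2k\cdot2^{-(n/(4N))^2}.\tag{6}$$

Thus, if any self-normalized estimator guarantees bias $k\varepsilon$ with $N$ records, then SNIPM-U guarantees $6k\varepsilon$ once $n\ge N\max\{28,\,4\sqrt{\log_2(2/\varepsilon)}\}$. The square in the exponent of Eq. 6 cannot be improved, and no scale-invariant method achieves it.

**Theorem 4.** *Let $\hat R$ be any bounded, weight-based estimator on $n$ records. It may be nonlinear or randomized, and may depend on $N$.*

*(a) If $N\le n\le N^2/40$, there is a problem with $B_N=0$ on which its bias is at least $k\,e^{-1000(n/N)^2}$.*

*(b) If $\hat R$ is also scale-invariant and $2\le N\le n$, there is a problem with $B_N=0$ on which its bias is at least $k\,e^{-300n/N}$.*

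We have not optimized the constants. For small $\varepsilon$ and large $N$, Theorems 3 and 4 give the following worst-case sample sizes over problems with $B_N\le k\varepsilon$.

| Information available to a bounded estimator | Records needed for bias $\mathrm O(k\varepsilon)$ |
|---|---|
| Rewards and weights | $\Theta\big(N\sqrt{\log(1/\varepsilon)}\big)$, attained by SNIPM-U |
| Rewards, and weights up to scale (as in [4, 6, 15, 18]) | $\Omega\big(N\log(1/\varepsilon)\big)$ |

*Remark 1.* Choosing record $i$ with probability $p_i$ turns Eq. 4 into a sampler. By Theorem 1(a), applied to indicator rewards, it returns an *exact* draw from the target using a *fixed* number of proposals. It needs only the normalized likelihood ratios of those proposals. Ordinary rejection sampling is exact only if the number of proposals is unbounded. △

*Remark 2.* The upper bounds use only Eq. 1, so they apply to any click model that supplies such weights. They also yield a global estimator, analogous to SNIPM-G [15]. Apply Eq. 4 once, to the weights $\frac1k\sum_jw_{ij}$ and the rewards $\sum_jw_{ij}r_{ij}/\sum_jw_{ij}$ (a plain average if the denominator vanishes), and multiply by $k$. △

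### 3.2 Variance Analysis

The schedule in Eq. 3 is chosen so that every record receives a coefficient close to $w_i/n$. Splitting the log in half therefore loses nothing to first order. Let $\|X\|\triangleq(\mathbb E X^2)^{1/2}$.

**Theorem 5.** *There is a universal constant $C$ such that, whenever all $\nu_j$ are finite,*

$$\Big\|\hat R_{\rm U}-R(\pi)-\frac1n\sum_{i=1}^n\sum_{j=1}^kw_{ij}(r_{ij}-R_j)\Big\|\le C\sum_{j=1}^k\Bigg(\frac{\nu_j}n+\sqrt{\frac{\mathbb E(w_j-n/4)_+^2}{n}}\Bigg).\tag{7}$$

The right-hand side is $\mathrm o(n^{-1/2})$, and the double sum is the first-order expansion of SNIPM's error. The two estimators thus have the same asymptotic variance.

That variance is generally not optimal. Jeunen and Gupta [10] improve on it separately at each position, and leave the joint choice of baselines to future work. We can reach the joint optimum without giving up Eq. 2 or unbiasedness.

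Let $c=c(x,A)\in[-H,H]^d$ be a vector of mean-zero control variates that includes $w_1-1,\dots,w_k-1$. It may also include doubly-robust terms built from a fixed reward model. Let $n$ be a multiple of four, and split the log into equal folds $I$ and $I'$.

1. On $I$ alone, compute the SNIPM-U coefficients $p_{ij}$ and the matrix $\hat\Sigma\triangleq\frac2n\sum_{i\in I}c_ic_i^\top$. Let $\gamma_{ij}\triangleq\hat\Sigma^+\big(c_i-\sum_{l\in I}p_{lj}c_l\big)$, where $+$ denotes the pseudoinverse. If any $\gamma_{ij}$ has $\ell_1$ norm above $\ln n$, reset all of them to zero.
2. On $I'$, accumulate each coordinate of $\frac2nc_i$, stopping that coordinate if its running sum reaches $1/(2\ln n)$ in absolute value. Clip the results to $[-1/\ln n,1/\ln n]$ and call the vector $\xi$.
3. Form the estimate with coefficients $p_{ij}(1-\gamma_{ij}^\top\xi)$, for $i\in I$.

Exchange the roles of the folds and average the two estimates. We call the result $\hat R_{\rm UC}$.

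**Theorem 6.** *The estimator $\hat R_{\rm UC}$ is self-normalized. If $n\ge4H\ln n$, it has the same expectation as SNIPM-U on $n/2$ records. It is then exactly unbiased when the weights lie in $[m,M]$ and $n\ge4M\log_2(2/m)$. Moreover,*

$$\lim_{n\to\infty}n\,\mathbb E\big[(\hat R_{\rm UC}-R(\pi))^2\big]=\min_{\beta\in\mathbb R^d}\operatorname{Var}\Big(\sum_{j=1}^kw_jr_j-\beta^\top c\Big).$$

This limit is the efficiency bound when only $\mathbb E[c]=0$ is assumed [17]. It is no larger than the asymptotic variance of the IPM estimator, SNIPM, SNIPM-G or any choice of positional baselines. Regression and empirical likelihood estimators also attain it. The new point is that a bounded, exactly unbiased estimator does.

## 4 EXAMPLES

We illustrate the results with two calculations.

First, take two rankings that share no item-position pair. The logging policy shows them with probabilities $(2/3,1/3)$, and the target policy with probabilities $(1/3,2/3)$. The first ranking earns reward one at every position, and the second earns nothing. The weights are $1/2$ and $2$, and $R(\pi)=k/3$.

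With $n=8$, SNIPM equals $k(8-X)/(8+3X)$ for $X\sim\mathrm{Bin}(8,1/3)$. Its mean is about $0.380k$, which is 14% too high, and averaging over many such logs preserves this error. SNIPM-U is exactly unbiased here. By Theorem 2, three records suffice for an estimator designed for these weights, while no bounded estimator is unbiased for all rewards with two.

Second, take the synthetic environment of [15], with ten items, $k=5$ and stay probability $0.91$. Every marginal propensity is at least $0.01$, and the target is deterministic given the context. The weights therefore lie in $\{0\}\cup[1,100]$, and $\Pr\{w_j=0\}\le0.99$. At $n=10^4$, Theorem 1(b) bounds the bias of SNIPM-U by $5\cdot0.99^{5000}<10^{-21}$.

## 5 CONCLUSIONS AND FUTURE WORK

A parameter-free weighted average can be exactly unbiased and asymptotically efficient. When zero bias is impossible, SNIPM-U comes within an optimal sample size overhead of the least bias that self-normalization allows.

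These guarantees require correct propensities, and they improve bias rather than the best known first-order variance. We have not run an empirical comparison. Two theoretical questions remain open: whether one estimator can attain $n^\star$ for all $(m,M)$ at once, and what the sharp constant is in the exponent of Eq. 6.

## A DEFERRED PROOFS

We prove the upper bounds in Theorems 1, 2, 3 and 5 for one position, writing $R$ for $R_j$. The ranking statements follow by summing over positions.

Let $D(x)\triangleq\mathbb E(w-x)_+$, with $D(\infty)=0$, and let $S\triangleq\sum_{t\le h}w_t$. A pass with rate $\lambda$ satisfies

$$\prod_{t=1}^h(1-\alpha_t)=2^{-\lambda}\qquad\text{and}\qquad\alpha_t\le\lambda\ln\frac{n-t+1}{n-t}\le\frac\lambda h.\tag{8}$$

In the first pass, $\alpha_t=1/(n-t+1)\ge1/n$. Hence

$$\mu=1-\prod_{t=1}^h(1-\alpha_tw_t)_+\ \ge\ 1-e^{-S/n}.\tag{9}$$

### A.1 Proof of Theorem 1

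We begin with the bias of a single pass.

**Lemma 1.** *Fix a rate $\lambda\ge0$ and a number $v\in[0,1]$. Let $Y\triangleq\sum_ts_tr_t+L_hv$. Then*

$$\big|\mathbb E[Y]-(1-2^{-\lambda})R-2^{-\lambda}v\big|\le\min\{1,\,2D(h/\lambda)\}.$$

*For $\lambda=1$, the left-hand side is at most $D(h)$.*

*Proof.* Define $v_h\triangleq v$ and $v_{t-1}\triangleq\alpha_tR+(1-\alpha_t)v_t$. All of these lie in $[0,1]$. Let $Y_t\triangleq\sum_{i\le t}s_ir_i+L_tv_t$. Then $Y_h=Y$, and Eq. 8 gives $Y_0=(1-2^{-\lambda})R+2^{-\lambda}v$. The increments are

$$Y_t-Y_{t-1}=L_{t-1}\big[\min\{1,\alpha_tw_t\}(r_t-v_t)-\alpha_t(R-v_t)\big].$$

By Eq. 1, the conditional mean of this increment, given the earlier records, is

$$-L_{t-1}\,\mathbb E\big[(\alpha_tw-1)_+(r-v_t)\big].$$

Let $\delta\triangleq D(h/\lambda)<1$. By Eq. 8, $\mathbb E(\alpha_tw-1)_+\le\alpha_t\delta$. The total error is therefore at most $\delta\sum_t\alpha_t\mathbb E[L_{t-1}]$.

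If $\lambda=1$, then $\sum_t\alpha_t\le1$, which proves the last claim. In general, $\mathbb E[s_t]\ge(1-\delta)\alpha_t\mathbb E[L_{t-1}]$ and $\sum_ts_t\le1$, so the error is at most $\delta/(1-\delta)$. It is also at most one, because $Y$ and $Y_0$ lie in $[0,1]$. Finally, $\min\{1,\delta/(1-\delta)\}\le2\delta$. □

**Lemma 2.** *For every $\Lambda\ge1$,*

$$|\mathbb E[T]-R|\le3D(h/\Lambda)+\Pr\{\mu<2^{-\Lambda}\}.$$

*Proof.* Let $V\triangleq\mu^{-1}\sum_ts_tr_t$, with $V\triangleq0$ if $\mu=0$, and let $Y\triangleq\mu V+(1-\mu)R$. Lemma 1, applied to the first pass with $v=R$, gives $|\mathbb E[Y]-R|\le D(h)\le D(h/\Lambda)$.

Now condition on the first half. If $\mu\ge2^{-\Lambda}$, the second pass has a rate $\lambda\le\Lambda$ with $2^{-\lambda}=\mu$. Lemma 1 with $v=V$ shows that the conditional mean of $T$ is within $2D(h/\Lambda)$ of $Y$. Otherwise, it is within one of $Y$. □

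*Part (a).* The function $y\mapsto\prod_t(1-\alpha_ty)$ is convex on $[0,1]$. For the first pass, it equals $1$ at $y=0$ and $1/2$ at $y=1$. Since all weights are at least $m$, Eq. 9 gives $\mu\ge m/2$. Take $\Lambda=\log_2(2/m)$. Then $h/\Lambda\ge M$, and both terms in Lemma 2 vanish.

Under adaptive logging, Eq. 1 holds conditionally on the past. The bounds $\mu\ge m/2$ and $\alpha_tw_t\le1$ still hold surely. The process $Y_t$ in Lemma 1 is therefore a martingale in both passes, and the argument of Lemma 2 gives zero bias.

*Part (b).* If some weight in the first half is nonzero, then $\mu\ge m/n$. Take $\Lambda=\log_2(n/m)$ in Lemma 2.

*Part (c).* Take $\Lambda=2$. By Eq. 9, $\mu<1/4$ implies $S<h(1-y)$, where $y\triangleq1-2\ln(4/3)>0.42$. Since $w\ge0$, we have $\mathbb E[e^{-zw}]\le e^{-z+z^2\nu/2}$ for $z\ge0$. Chernoff's bound with $z=y/\nu$ gives

$$\Pr\{\mu<1/4\}\le e^{-hy^2/(2\nu)}\le e^{-n/(23\nu)}.\tag{10}$$

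This completes the proof. □

### A.2 Proof of Theorem 2

*Upper bound.* Independently mark each record *high* with probability $(w_i-m)/(M-m)$, and *low* otherwise. Because $\mathbb E[w]=1$, the marks are i.i.d. with $\Pr\{\text{low}\}=u$, whatever the weight distribution. Also, $w=m\Pr\{\text{low}\mid w\}+M\Pr\{\text{high}\mid w\}$, and $M(1-u)=1-mu$. Hence

$$R=mu\,\mathbb E[r\mid\text{low}]+(1-mu)\,\mathbb E[r\mid\text{high}].$$

Consider two rules that select a record using only the marks. The first selects record 1, which is low with probability $u$. The second selects the first high record, or record 1 if there is none; its choice is low with probability $u^n$.

A suitable mixture of these rules selects a low record with probability $\max\{u^n,mu\}$. Given all marks, the selected reward has mean $\mathbb E[r\mid\text{low}]$ or $\mathbb E[r\mid\text{high}]$, according to its own mark. Its bias is thus at most $(u^n-mu)_+$. Averaging over the marks and the choice of rule gives an estimator of the form in Eq. 2 with the same mean.

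*A construction for lower bounds.* Any mean-one distribution $P$ on at most three nonnegative values can be realized at all positions at once. Use one context and three cyclic shifts of the catalogue, truncated to length $k$. These rankings share no item-position pair. Assign one ranking to each value $v$. Let $\pi_0$ show it with probability $P(v)$, and let $\pi$ show it with probability $vP(v)$.

Let the reward be the same at all positions and a function of $v$. This satisfies the IPM. A bounded estimator then gives an estimate $\hat R/k\in[0,1]$ of $\mathbb E[wr]$.

For a set $E$ of values, let $g_1$ and $g_2$ be the signed biases of $\hat R/k$ under the rewards $r=\mathbb 1\{w\in E\}$ and $r\equiv1$, respectively. The two logs coincide when all $n$ weights lie in $E$. Therefore

$$g_1-g_2=\mathbb E_1[\hat R/k]+\mathbb E_2[1-\hat R/k]-\mathbb E[w\mathbb 1_E]\ \ge\ P(E)^n-\mathbb E[w\mathbb 1_E].\tag{11}$$

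*Lower bound.* Take $P(m)=u$, $P(M)=1-u$ and $E=\{m\}$. Then $g_1-g_2\ge u^n-mu$, so one of $|g_1|,|g_2|$ is at least half of this. For a self-normalized estimator, $g_2=0$, which gives the full value. Finally, $u^n\le mu$ is equivalent to $n\ge n^\star$. □

### A.3 Proof of Theorem 3

Let $b\triangleq b_N(P)$ and $\Lambda\triangleq h/N\ge14$. We bound the two terms of Lemma 2.

For the first term, take $\varphi=\mathbb 1\{w\le N\}$ in Eq. 5. Bernoulli's inequality gives

$$b\ge1-N\Pr\{w>N\}-\mathbb E[w\mathbb 1\{w\le N\}]=D(N)=D(h/\Lambda).$$

For the second term, we show that a small value of $b$ makes very small weight sums unlikely.

**Lemma 3.** *If $0<y\le1$ and $y\ge b$, then $\Pr\{S\le Ny/2\}\le2y^{h/(2N)}$.*

*Proof.* Let $\psi(w)\triangleq(1-w/(Ny))_+$ and $q\triangleq\Pr\{w<Ny\}$. We claim that $\mathbb E[\psi(w)]\le y^{1/(2N)}$.

If $q^N\le\sqrt y$, this follows from $\mathbb E[\psi(w)]\le q$. Otherwise, Eq. 5 gives $\mathbb E[w\mathbb 1\{w<Ny\}]\ge q^N-b\ge\sqrt y-y$, and so

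$$\mathbb E[\psi(w)]\le1-\frac{y^{-1/2}-1}{N}\le1+\frac{\ln y}{2N}\le y^{1/(2N)}.$$

If $S\le Ny/2$, then $\prod_{t\le h}\psi(w_t)\ge1-S/(Ny)\ge1/2$. Markov's inequality and independence finish the proof. □

By Eq. 9, the event $\mu<2^{-\Lambda}$ implies

$$S<-n\ln(1-2^{-\Lambda})\le4\Lambda N2^{-\Lambda}\le\tfrac12N2^{-\Lambda/2},$$

because $8\Lambda\le2^{\Lambda/2}$ for $\Lambda\ge14$. Lemma 3 with $y=\max\{b,2^{-\Lambda/2}\}$ now gives

$$\Pr\{\mu<2^{-\Lambda}\}\le2y^{\Lambda/2}\le2b+2\cdot2^{-\Lambda^2/4}.$$

Since $\Lambda/2=n/(4N)$, Lemma 2 yields Eq. 6. □

### A.4 Proof of Theorem 4

We use the construction of Appendix A.2. As in other lower bounds based on polynomial approximation (e.g., [16]), we exploit the smoothness of an estimator's mean as a function of the data distribution. We start with two observations.

First, let $P$ have finite support. For a given value of $\mathbb E[\varphi]$, the quantity $\mathbb E[w\varphi]$ is minimized by filling the smallest weights first. The objective in Eq. 5 is convex while each atom is being filled. Hence $b_N(P)$ is the maximum of $P(E)^N-\mathbb E[w\mathbb 1_E]$ over sets $E$, and it suffices to check sets of the form $\{w\le v\}$.

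This also explains why $b_N(P)$ is attainable. By max-flow min-cut, $N$ logged weights can be coupled with a value drawn from the distribution $vP(v)$, so that this value is among them with probability $1-b_N(P)$. Selecting the first record with that weight, or record 1 if there is none, has bias at most $b_N(P)$.

Second, suppose a single record has a distribution that is affine in $\theta$, with a derivative of $\ell_1$ norm at most 2. For any fixed statistic $F\in[0,1]$ of $n$ records,

$$\Big|\frac{d^J}{d\theta^J}\mathbb E_\theta[F]\Big|\le(2n)^J.\tag{12}$$

Indeed, the product rule yields at most $n^J$ terms, each an integral of $F$ against a signed measure of total mass at most $2^J$.

*Part (a).* Let $K\triangleq n/N$, so that $K\ge1$ and $N\ge40K$. Set

$$\theta_0\triangleq\frac{18K}N,\qquad a\triangleq\frac1{4\theta_0},\qquad\delta\triangleq e^{-9K}.$$

For $\theta\in[0,2\theta_0]$, let $z$ take the values $0<a<N/4$ with probabilities $1-\theta-q$, $\theta$ and $q\triangleq4(1-a\theta)/N$. These are valid probabilities, since $\theta\le0.9$ and $0<q\le0.1$. We have $\mathbb E[z]=1$. Let $w\triangleq\delta+(1-\delta)z$. The three weight values do not depend on $\theta$, and Eq. 12 applies to $\hat R/k$.

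We check that $b_N=0$ for $\theta\in[\theta_0,2\theta_0]$.

- For $E=\{z=0\}$, we have $P(E)^{N-1}\le e^{-\theta_0N/2}=\delta$, so $P(E)^N\le\mathbb E[w\mathbb 1_E]$.
- For $E=\{z\le a\}$, we have $P(E)^N\le e^{-4(1-a\theta)}\le e^{-2}$, while $\mathbb E[w\mathbb 1_E]\ge1-qN/4=a\theta\ge1/4$.

At $\theta=0$, however, Eq. 11 with $E=\{z=0\}$ gives

$$g_1(0)-g_2(0)\ge(1-4/N)^n-\delta\ge e^{-8K}-e^{-9K}\ge\tfrac12e^{-8K}.$$

So one of the two signed biases, call it $g(\theta)$, satisfies $|g(0)|\ge e^{-8K}/4$. The true value is affine in $\theta$, so $|g^{(J)}|\le(2n)^J$ for $J\ge2$.

We now transfer this bias to the interval $[\theta_0,2\theta_0]$. Let $J\triangleq\lceil8en\theta_0\rceil=\lceil144eK^2\rceil\le393K^2$. Interpolate $g$ at the nodes $\theta_i\triangleq\theta_0(1+i/J)$, for $i=0,\dots,J-1$. The interpolation error at zero is at most

$$\frac{(2\theta_0)^J(2n)^J}{J!}\le\Big(\frac{4en\theta_0}J\Big)^J\le2^{-J}\le\tfrac18e^{-8K}.$$

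The absolute values of the Lagrange coefficients at zero sum to at most

$$\sum_{i=0}^{J-1}\frac{(2J)^{J-1}}{i!\,(J-1-i)!}=\frac{(4J)^{J-1}}{(J-1)!}\le(4e)^J.$$

Some node therefore has $|g(\theta_i)|\ge\frac18e^{-8K}(4e)^{-J}\ge e^{-1000K^2}$.

*Part (b).* For $\theta\in[0,1/N]$, let $z=N$ with probability $\theta$, and $z=1$ otherwise. Let $w\triangleq z/(1+(N-1)\theta)$ and $r\triangleq\mathbb 1\{z=1\}$. The true value is

$$R(\theta)=\frac{1-\theta}{1+(N-1)\theta}.$$

Since $(1-\theta)^{N-1}(1+(N-1)\theta)\le1$, we have $b_N=0$ throughout. By scale invariance, $\hat R/k$ is a fixed statistic of $z_1,\dots,z_n$, so Eq. 12 applies. On the other hand,

$$|R^{(J)}(\theta)|=\frac{J!\,N(N-1)^{J-1}}{(1+(N-1)\theta)^{J+1}}\ge\frac12\Big(\frac{JN}{4e}\Big)^J.$$

With $K=n/N$, take $J\triangleq\lceil32eK\rceil\le88K$, so that $(JN/(4e))^J\ge4(2n)^J$. The signed bias $g$ then satisfies $|g^{(J)}|\ge\frac14(JN/(4e))^J$ on the whole interval.

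By the mean value theorem for finite differences, the $J^{\text{th}}$ difference of $g$ with step $1/(JN)$ has magnitude at least $\frac14(4e)^{-J}$. It is also at most $2^J\max|g|$. Hence $\max|g|\ge\frac14(8e)^{-J}\ge e^{-300K}$. □

### A.5 Proof of Theorem 5

Write $\lesssim$ for an inequality up to a universal constant. Define

$$\zeta_t\triangleq w_t(r_t-R),\qquad\eta\triangleq\sqrt{\nu/n},\qquad\kappa\triangleq\eta^2+\sqrt{\mathbb E(w-n/4)_+^2/n}.$$

We must show that $\|T-R-\frac1n\sum_{t\le n}\zeta_t\|\lesssim\kappa$. If $\eta>1$, the left-hand side is at most $1+\eta\le2\kappa$. So assume $\eta\le1$, which gives $\kappa\le2\eta$.

*One pass.* Fix $\lambda\in[0,2]$, so that $\alpha_t\le4/n$. Let $e_t\triangleq(\alpha_tw_t-1)_+\le\frac4n(w_t-n/4)_+$. These variables are independent, and $D(n/4)\le\nu/n$. Bounding the mean and variance of their sum gives $\|\sum_te_t\|\lesssim\kappa$.

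Let $\ell_t\triangleq(1-t/n)^\lambda$. Then

$$L_t-\ell_t=(1-\alpha_t)(L_{t-1}-\ell_{t-1})-\alpha_tL_{t-1}(w_t-1)+L_{t-1}e_t.$$

The middle terms are martingale differences of norm at most $4\sqrt\nu/n$. Unrolling the recursion gives

$$\|L_t-\ell_t\|\lesssim\eta+\kappa\lesssim\eta.\tag{13}$$

Next, $\alpha_t\ell_{t-1}=\ell_{t-1}-\ell_t$ is the integral of $\lambda y^{\lambda-1}$ over a subinterval of $[1/2,1]$ of length $1/n$. The derivative of this integrand with respect to $\lambda$ is at most 2 in absolute value. So $|\alpha_t\ell_{t-1}-1/n|\le2|\lambda-1|/n$, and Eq. 13 gives

$$\|\alpha_tL_{t-1}-1/n\|\lesssim(\eta+|\lambda-1|)/n.$$

Let $U\triangleq\sum_ts_t(r_t-R)$ and $Z\triangleq\frac1n\sum_t\zeta_t$, both summed over the pass. Then

$$U-Z=\sum_t(\alpha_tL_{t-1}-1/n)\zeta_t-\sum_tL_{t-1}e_t(r_t-R).$$

Each $\zeta_t$ is independent of the past, with mean zero and variance at most $\nu$. Therefore

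$$\|U-Z\|\lesssim\kappa+\eta|\lambda-1|.\tag{14}$$

*Both passes.* Use $U,Z$ for the first pass and $U',Z'$ for the second. Eqs. 13 and 14 give $\|\mu-1/2\|\lesssim\eta$, $\|U-Z\|\lesssim\kappa$ and $\|U\|\lesssim\eta$.

On the event $G\triangleq\{\mu\ge1/4\}$, the second rate satisfies $\lambda\le2$ and $|\lambda-1|\le6|\mu-1/2|$. Also,

$$T-R-Z-Z'=(U-Z)+(U'-Z')+\frac{L'-\mu}{\mu}\,U.$$

Condition on the first half, and apply Eqs. 13 and 14 to the second pass, for which $\ell_h=\mu$. On $G$, the second term has norm $\lesssim\kappa+\eta^2$, and the third has norm $\lesssim\eta\|U\|\lesssim\eta^2$.

Outside $G$, Eq. 9 gives $S\le n$, so $|Z|\le1$. Moreover, $|T-R|\le1$, and $Z'$ is independent of $G$ with $\|Z'\|\le1$. This event contributes at most $3\Pr\{G^c\}^{1/2}$, which is $\lesssim\eta^2$ by Eq. 10. Since $\eta^2\le\kappa$, the proof is complete. □

### A.6 Proof of Theorem 6

By construction, $|\gamma_{ij}^\top\xi|\le1$ and $\sum_ip_{ij}\gamma_{ij}=0$. The new coefficients are therefore nonnegative and sum to one. The estimate from fold $I$ can be written as

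$$\hat R_I-\hat\beta^\top\xi,\qquad\hat\beta\triangleq\sum_{j}\sum_{i\in I}p_{ij}\gamma_{ij}r_{ij},$$

where $\hat R_I$ is SNIPM-U on $I$. Note that $\hat\beta$ is independent of fold $I'$.

*Bias.* If $n\ge4H\ln n$, each increment of a running sum is at most $1/(2\ln n)$ in absolute value. The clipping in step 2 is then inactive. Each coordinate of $\xi$ is a mean-zero martingale stopped at a bounded time, so $\mathbb E[\xi]=0$. Thus $\mathbb E[\hat\beta^\top\xi]=0$, and the claim about unbiasedness follows from Theorem 1(a).

*Variance.* Let $\Sigma\triangleq\mathbb E[cc^\top]$, $\zeta\triangleq\sum_jw_j(r_j-R_j)$ and $\beta^\star\triangleq\Sigma^+\mathbb E[c\zeta]$.

Almost surely, $c$ lies in the range of $\Sigma$. By Hoeffding's inequality, outside an event of exponentially small probability, $\hat\Sigma$ has the same range and $\hat\Sigma\succeq\Sigma/2$. In that case the $\gamma_{ij}$ are uniformly bounded, so no reset occurs for large $n$. It also follows that $\hat\Sigma^+\to\Sigma^+$ in probability.

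After rescaling, the proof of Theorem 5 applies to any bounded function of a record in place of the reward. Applying it to $r_j$ and to the coordinates of $c$ and $cr_j$ gives

$$\sum_{i\in I}p_{ij}\Big(c_i-\sum_{l\in I}p_{lj}c_l\Big)r_{ij}\ \longrightarrow\ \mathbb E[w_jcr_j]-\mathbb E[w_jc]R_j$$

in probability. Summing over $j$ shows that $\hat\beta\to\beta^\star$ in probability. The vector $\hat\beta$ is uniformly bounded outside the exceptional event, and its $\ell_1$ norm never exceeds $k\ln n$. The convergence therefore also holds in mean square.

Let $\bar c'$ be the average of $c$ over $I'$. By Hoeffding's maximal inequality, $\Pr\{\xi\ne\bar c'\}\le2d\,e^{-\Omega(n/\ln^2n)}$. Since $\hat\beta$ is independent of $\bar c'$, we obtain

$$\big\|\hat\beta^\top\xi-\beta^{\star\top}\bar c'\big\|=\mathrm o(n^{-1/2}).$$

Apply Theorem 5 to each fold and average. With $\zeta_i$ denoting the value of $\zeta$ in record $i$,

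$$\Big\|\hat R_{\rm UC}-R(\pi)-\frac1n\sum_{i=1}^n\big(\zeta_i-\beta^{\star\top}c_i\big)\Big\|=\mathrm o(n^{-1/2}).$$

The limit in the theorem is thus $\min_\beta\operatorname{Var}(\zeta-\beta^\top c)$. Finally,

$$\zeta=\sum_jw_jr_j-R(\pi)-\sum_jR_j(w_j-1),$$

and each $w_j-1$ is a coordinate of $c$. Replacing $\zeta$ by $\sum_jw_jr_j$ therefore leaves the minimum unchanged. □
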